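# Undoing the decoherence of one and two qubit systems: An echo for unknown environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the decoherence caused by an unknown finite environment can be undone by acting on a single qubit. Suppose that the dimension of the environment is known, together with lower bounds on its level spacings and on the matrix elements of its coupling to the qubit. Then a fixed sequence of ideal pulses on the qubit, started after decoherence has occurred, returns qubit and environment to their initial state with any prescribed accuracy. No measurement or ancilla is used. The mechanism is an adiabatic sweep which acts on the unknown eigenstates as a perfect shuffle.

For Gaussian random matrix environments with $N$ levels the assumptions hold with high probability. In the spectator and separate environment configurations, a Bell pair that has decohered for a time $t$ is recovered after a further time $(2N-1)t+T_1$. Here $T_1$ is independent of $t$ and, at given accuracy and confidence, polynomial in $N$ and the inverse coupling strength. In a joint environment, pulses on one qubit recover both in polynomial time. The coefficient $2N-1$ is asymptotically optimal among protocols that work on an open set of Hamiltonians. Once $t$ exceeds the microscopic time scale, no protocol independent of the environment Hamiltonian can reliably and accurately restore the whole system before a fixed fraction of the Heisenberg time.

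## 1. Introduction

Echo experiments show that coherence which seems lost can come back. The spin echo [1] refocuses unknown static fields, and the magic echo [2] reverses the dipolar dynamics of a spin system. In both cases the pulses reach every degree of freedom whose motion is to be reversed. In decoherence, by contrast, the state of a qubit leaks into an environment that is neither known nor accessible. Dynamical decoupling [3] can prevent this leak, but it is not designed to retrieve what has already leaked.

Pineda, Gorin and Seligman [4] modelled such an environment, and its coupling to one or two qubits, by random matrices. They emphasized a "near" environment with a finite Heisenberg time and computed the decay of purity in linear response; see also [5]. Echo dynamics [6] served them as a device for the calculation, and they singled out time dependent operations on the qubits as the main open problem. We ask how much such operations can achieve. We find that they can produce a complete echo: pulses on one qubit, chosen without knowing the Hamiltonian, make the entire environment run backwards.

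Two lines of earlier work bear on this question. The first assumes either knowledge or access. If the Hamiltonian is known, one qubit generically gives full control of a finite system [7]. If it is unknown but prescribed gates can be applied to the whole system, its evolution can be inverted [8, 9, 10]. A recent construction of this kind sweeps the phase of one basis state of a $D$-level target and raises the result to the $D$th power [11].

The second line assumes neither. Navascués [12] showed that an uncontrolled system can be reset with probes and postselection. Trillo, Dive and Navascués [13] proved that exactly rewinding a $D$-level system by a time $t$ takes a time $(D-1)t$, and they approached this bound with protocols of small success probability. For $D=2$ they brought that probability arbitrarily close to one, and asked whether this is possible in every dimension [14].

We answer the approximate version of their question. With one probe qubit, a $D$-level system can be rewound deterministically, to any accuracy, in time $(D-1)t+T_0$ with $T_0$ independent of $t$ (Theorem 1). We need lower bounds on the level spacings and on the off-diagonal matrix elements of the coupling. Unlike the protocols of [12, 13, 14], ours is not exact and does not herald its success.

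The decohering qubit can itself serve as the probe if fast pulses are available (Theorem 2). This gives an echo in all three configurations of [4], with high probability and in a time polynomial in the Heisenberg time, the inverse coupling strength and $t$ (Theorem 3). Two lower bounds for restoring the whole system complete the picture (Theorems 4 and 5).

Several ingredients are known. Adiabatic passage permutes the eigenstates of uncertain systems, up to uncontrolled phases [15, 16], and in few-level systems such phases can be refocused by repeating the passage [17]. Eulerian circuits were introduced into decoupling by Viola and Knill [18]. The groups generated by perfect shuffles were determined by Diaconis, Graham and Kantor [19]. Our new step is to observe that a sweep of one qubit shuffles the unknown eigenstates in a way that does not depend on the spectrum. A small group of shuffles then equalizes all the unknown phases.

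In section 2 we state the models and explain how permutations of levels produce an echo. Section 3 treats one qubit, and section 4 treats two qubits in random matrix environments. In section 5 we prove the lower bounds, and in section 6 we conclude. Three lemmas are proved in the appendices.

## 2. General considerations

We set $\hbar=1$ and often omit tensor factors equal to the identity. For matrices, $\|\cdot\|$ is the operator norm. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

### 2.1. The model for one qubit

The Hilbert space is $\mathbb C^2\otimes\mathbb C^D$ with $D\ge2$. With $\sigma_0=1$, every Hamiltonian can be written as

$$
H=\sum_{a\in\{0,x,y,z\}}\sigma_a\otimes B_a,\qquad B_a=\tfrac12\operatorname{tr}_1(\sigma_aH),\qquad \|B_a\|\le\|H\|. \tag{1}
$$

Here $B_0$ is the Hamiltonian of the environment, including the part of the coupling that does not depend on the qubit. A *pulse sequence* is the evolution under $H$, interrupted at prescribed times by prescribed instantaneous gates on the qubit.

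Let $K$ and $B$ be Hermitian $D\times D$ matrices. Denote the eigenvalues of $K$ by $E_0\le\dots\le E_{D-1}$ and its eigenvectors by $|n\rangle$. For $\delta,\mu\in(0,1]$ we call the pair $(K,B)$ *$(\delta,\mu)$-regular* if

$$
\|K\|,\|B\|\le1,\qquad E_{n+1}-E_n\ge\delta,\qquad |\langle m|B|n\rangle|\ge\mu\quad(m\ne n). \tag{2}
$$

Almost every pair of norm at most one is regular for some $\delta$ and $\mu$. Some condition of this kind is necessary, since an uncoupled environment cannot be influenced.

### 2.2. The model for two qubits

Let $G_D$ be a $D\times D$ matrix with density proportional to $\exp(-\frac{\beta D}{4}\operatorname{tr}G_D^2)$. It is real symmetric for $\beta=1$ (GOE) and complex Hermitian for $\beta=2$ (GUE). For large $D$ its spectrum fills $[-2,2]$.

The environment Hamiltonians $H_{\rm e},H_{\rm e'}$ are copies of $G_N$, so the Heisenberg time at the band centre is $\tau_{\rm H}=2N$. Each coupling matrix $V$ is a copy of $G_{2N}$ acting on the indicated qubit and environment. All these matrices are independent. The qubit Hamiltonians $H_1,H_2$ are fixed, have norm at most one, and are real if $\beta=1$. The three configurations of [4] are:

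- **(a)** *The spectator Hamiltonian:* $H=H_1+H_{\rm e}+\lambda_1V_{1,\rm e}$. We work in the rotating frame of the uncoupled second qubit.
- **(b)** *The separate environment Hamiltonian:* $H=H_1+H_2+H_{\rm e}+H_{\rm e'}+\lambda_1V_{1,\rm e}+\lambda_2V_{2,\rm e'}$.
- **(c)** *The joint environment Hamiltonian:* $H=H_1+H_2+H_{\rm e}+\lambda_1V_{1,\rm e}+\lambda_2V_{2,\rm e}$.

We assume $0<\lambda\le\lambda_i\le1$. In these units the crossover from the perturbative to the golden rule regime lies at $\lambda_i\sim N^{-1/2}$, so both regimes are included.

### 2.3. The measure

A protocol with propagator $U$ *reverses $H$ over the time $t$ with error $\epsilon$* if

$$
\min_{\varphi\in\mathbb R}\big\|U\,e^{-iHt}-e^{i\varphi}\big\|\le\epsilon. \tag{3}
$$

Throughout, $t>0$ and $0<\epsilon<1$. Condition (3) concerns the whole system and every initial state, including states entangled with a spectator.

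Suppose that the qubits start in a Bell state, with the environment in any state. After the echo their fidelity with that Bell state is $F\ge1-\epsilon^2$. Purity is at least $F^2$ and concurrence is at least $2F-1$ [20]. Both therefore return to at least $1-2\epsilon^2$, even if the pair was separable at time $t$.

### 2.4. Echo dynamics and permutations of levels

Let $(e_p)_{p\in\Omega}$ be an orthonormal basis. A unitary $M$ is *monomial with permutation $\alpha$* if $Me_p=e^{i\theta(p)}e_{\alpha(p)}$ for some phases $\theta(p)$. These phases will be large and unknown. The following lemma removes them exactly.

**Lemma 1.** *Let a finite group $\Gamma$, generated by $\alpha_1,\dots,\alpha_\ell$, act transitively on $\Omega$. Let $M_j$ be monomial with permutation $\alpha_j$, and let $H_0e_p=\mathcal E(p)e_p$. Let $\Gamma'\subset\Gamma$ contain the identity and be such that $\sum_{\alpha\in\Gamma'}\mathcal E(\alpha(p))$ is independent of $p$. The choice $\Gamma'=\Gamma$ always qualifies.*

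*Then there is a product $U$ of $\ell|\Gamma|$ factors $M_j$ and $|\Gamma'|-1$ factors $e^{-iH_0t}$ such that $Ue^{-iH_0t}$ is a multiple of the identity. The order of the factors depends only on $\Gamma$, its generators and $\Gamma'$.*

*Proof.* Consider the directed graph with vertex set $\Gamma$ and an edge labelled $j$ from $\alpha$ to $\alpha_j\alpha$. It is connected, and each vertex has $\ell$ incoming and $\ell$ outgoing edges. Hence there is a closed walk from the identity that uses every edge exactly once.

Follow this walk and apply $M_j$ on each edge labelled $j$. Apply $e^{-iH_0t}$ on the first visit to each vertex of $\Gamma'$. The very first of these factors is the evolution to be undone, and all the other factors form $U$.

A vector that starts as $e_p$ is proportional to $e_{\alpha(p)}$ when the walk is at $\alpha$. It thus returns to $e_p$ with the phase

$$
\sum_{j=1}^\ell\sum_{\alpha\in\Gamma}\theta_j(\alpha(p))-t\sum_{\alpha\in\Gamma'}\mathcal E(\alpha(p)).
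$$

As $\alpha$ runs through $\Gamma$, the point $\alpha(p)$ takes each value $|\Gamma|/|\Omega|$ times. The phase is therefore independent of $p$. ∎

## 3. One qubit echoes

We first suppose that the coupling can be switched on and off. We then treat a permanent coupling that is entirely unknown.

### 3.1. The case of tunable coupling

Consider the Hamiltonian

$$
1\otimes K+h(s)\otimes1+g(s)\,\sigma_x\otimes B, \tag{4}
$$

where $K$ and $B$ are unknown. A *schedule* is a piecewise linear choice, with jumps allowed, of the Hermitian $2\times2$ matrix $h(s)$ and the real number $g(s)$.

**Theorem 1.** *There is a schedule, depending only on $D,\delta,\mu,\epsilon,t$, that reverses $1\otimes K$ over the time $t$ with error $\epsilon$ for every $(\delta,\mu)$-regular pair $(K,B)$. It satisfies $\|h\|\le3$ and $0\le g\le\mu\delta/12$. Its duration is*

$$
(D-1)\,t+T_0,\qquad T_0\le\frac{C D^3}{\epsilon\,\delta^3\mu^6}, \tag{5}
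$$

*where $T_0$ does not depend on $t$.*

The basic operation is a sweep of the level splitting $\omega$ in

$$
H_{\omega,g}=K+\omega|1\rangle\langle1|+g\,\sigma_x\otimes B,
$$

where $|1\rangle\langle1|$ acts on the qubit. For $g=0$ the eigenvectors are

$$
e_{2n+b}=|b\rangle\otimes|n\rangle,\qquad b\in\{0,1\},\quad 0\le n<D,
$$

with energies $E_n+b\omega$. We number the energies from below, starting at zero.

At $\omega=\delta/2$ the two copies of the spectrum are interleaved, and $e_{2n+b}$ has position $2n+b$. At $\omega=3$ one copy lies entirely above the other, and $e_{2n+b}$ has position $Db+n$. Adiabatic evolution preserves positions as long as no levels cross. An upward sweep should therefore produce the permutation

$$
S:\ Db+n\longmapsto 2n+b
$$

of $\Omega=\{0,\dots,2D-1\}$. This is the perfect shuffle of a deck of $2D$ cards, whatever the spectrum of $K$. Appendix A makes the argument precise.

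**Lemma 2.** *Let $\gamma=\mu^2\delta/12$ and $0<\eta<1$. There are two schedules, depending only on $D,\delta,\mu,\eta$, with the following property. For every $(\delta,\mu)$-regular pair, their propagators are within $\eta$ of monomial unitaries with permutations $S$ and $S^{-1}$, respectively. Each schedule consists of three linear pieces of duration $414\sqrt D/(\eta\gamma^3)$ and obeys the bounds on $h$ and $g$ in Theorem 1.*

We also need the flip of the qubit. The choice $g=0$, $h=\frac\pi2\sigma_x$ for one unit of time gives $-i\sigma_x\otimes e^{-iK}$. This is monomial with the permutation

$$
X:\ 2n+b\longmapsto 2n+1-b.
$$

For most $D$ the group generated by $S$ and $X$ has factorial size [19], so Lemma 1 would give a very long protocol. Appendix B provides a small subgroup that suffices.

**Lemma 3.** *Write $D=2^km$ with $m$ odd. The $k+2$ permutations*

$$
F_j=S^jXS^{-j}\quad(0\le j\le k),\qquad R=S^{-1}XS
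$$

*generate a group $\Gamma$ of order $2D$ which acts transitively on $\Omega$.*

*Proof of Theorem 1.* First replace the two sweeps by their monomial approximations from Lemma 2. Each generator of Lemma 3 is then realized by a monomial unitary, made of one flip and at most $2k+2$ sweeps.

Note that $X=F_0$ belongs to $\Gamma$. Let $\Gamma'$ contain exactly one element of each pair $\{\alpha,X\alpha\}$, including the identity. For each $p$ the map $\alpha\mapsto\alpha(p)$ is a bijection from $\Gamma$ to $\Omega$. Hence the points $\alpha(p)$ with $\alpha\in\Gamma'$ contain exactly one member of each pair $\{2n,2n+1\}$. For $H_0=1\otimes K$ their energies add up to $\operatorname{tr}K$, independently of $p$.

Lemma 1 now gives an exact reversal. It contains $D-1$ pauses of length $t$, during which $h=0$ and $g=0$. It also contains $2D(k+2)$ flips and at most $L=2D(k+2)(2k+2)$ sweeps.

Restoring the true sweeps changes the product by at most $L\eta$, so we choose $\eta=\epsilon/L$. Sweeps and flips then take a total time of at most $CL^2\sqrt D/(\epsilon\gamma^3)$. Since $k\le\log_2D$, this gives (5). ∎

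An upper bound $D\le D_{\max}$ is enough if one gives up (5). Let $\Gamma$ be generated by $S$ and $X$ acting simultaneously on decks of all sizes $2D\le2D_{\max}$. This finite group is transitive on each deck by Lemma 3. Lemma 1 with $\Gamma'=\Gamma$ and sufficiently slow sweeps then gives a single schedule for all these dimensions.

### 3.2. The case of permanent coupling

We return to (1). For the second part of the next theorem we use the segment

$$
H^{(u)}=(1-u)H+u\big(B_0+\tfrac\delta2|1\rangle\langle1|\big),\qquad0\le u\le1. \tag{6}
$$

**Theorem 2.** *Consider all $H$ with $\|H\|\le1$ for which $(B_0,B_x)$ is $(\delta,\mu)$-regular.*

*(i) A single pulse sequence, depending only on $D,\delta,\mu,\epsilon,t$, reverses each such $H$ over the time $t$ with error $\epsilon$. Its duration is at most $CD^3(1+t)^4\epsilon^{-3}\delta^{-3}\mu^{-6}$. The number of pulses is bounded by a polynomial in $D,t,1/\epsilon,1/\delta,1/\mu$.*

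*(ii) Restrict further to those $H$ for which all level spacings of all $H^{(u)}$ are at least $\delta'\in(0,1]$. Then the sequence, which now also depends on $\delta'$, can be chosen with duration*

$$
(2D-1)\,t+T_1,\qquad T_1\le\frac{CD^3}{\epsilon\,\min(\delta',\delta\mu^2)^3},
$$

*and with at most $CT_1^2/\epsilon$ pulses. It depends on $t$ only through the length of $2D-1$ pauses.*

*Proof.* We use average Hamiltonians, as in [3, 8]. Consider

$$
\bar H(s)=h(s)+\sum_aw_a(s)\,\sigma_aH\sigma_a, \tag{7}
$$

where the $w_a$ are nonnegative and sum to one, and $\|h\|\le3$. Suppose that $h$ and the $w_a$ are piecewise linear with slopes at most $C$.

Divide each linear piece into steps of length at most $\Delta$. On a step of length $\Delta'$, freeze the coefficients and apply

$$
e^{-ih\Delta'}\prod_a\sigma_ae^{-iHw_a\Delta'}\sigma_a.
$$

This is a pulse sequence of duration $\Delta'$. By the Lie–Trotter estimate it differs from the propagator of (7) over that step by at most $C\Delta'^2$. An evolution of duration $T$ under (7) is therefore reproduced by a pulse sequence of the same duration, with error at most $CT\Delta$.

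The weights $w_0=w_x=(1+g)/4$ and $w_y=w_z=(1-g)/4$ turn (7) into (4), with $K=B_0$ and $B=B_x$. All schedules of section 3.1 can thus be realized by pulses.

(i) We have $-H=\sum_{a\ne0}\sigma_aH\sigma_a-4B_0$, and hence

$$
\Big\|\Big(e^{4iB_0t/r}\prod_{a\ne0}\sigma_ae^{-iHt/r}\sigma_a\Big)^r-e^{iHt}\Big\|\le\frac{Ct^2}{r}.
$$

Take $r=\lceil C(1+t)^2/\epsilon\rceil$, so that the right side is at most $\epsilon/2$. Realize each factor $e^{4iB_0t/r}$, up to a phase, by Theorem 1 with error $\epsilon/(4r)$. Convert each of these schedules into pulses with the same error. The total error is at most $\epsilon$, and the duration is at most

$$
(4D-1)t+\frac{Cr^2D^3}{\epsilon\delta^3\mu^6}.
$$

This gives the stated bound. The required step $\Delta$ is inverse polynomial, so the number of pulses is polynomial.

(ii) Let $f_0,\dots,f_{2D-1}$ be the eigenvectors of $H$ in order of increasing energy. The segment (6) joins $H$ to $H_{\delta/2,0}$. It has the form (7), with $w_0=1-3u/4$ and $w_x=w_y=w_z=u/4$.

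Traverse it in the time $414\sqrt D/(\eta\delta'^3)$. By the estimate at the end of Appendix A, the propagator is within $\eta$ of a unitary that sends each $f_p$ to a multiple of $e_p$. The traversal in the opposite direction likewise sends $e_p$ to a multiple of $f_p$.

Precede each generator of Lemma 3 by the forward traversal and follow it by the backward one. Up to the adiabatic errors, the result is monomial in the basis $(f_p)$, with the same permutation as before. Free evolution is exactly diagonal in this basis. Lemma 1 with $H_0=H$ and $\Gamma'=\Gamma$ gives a reversal with $2D-1$ pauses.

There are at most $2L$ sweeps and traversals. With $\eta=\epsilon/(4L)$ they contribute an error of at most $\epsilon/2$, and the bound on $T_1$ follows as in Theorem 1. The pauses need no pulses and cause no error. In the remaining time $T_1$ we take $\Delta=c\epsilon/T_1$. ∎

Replacing a pulse by a strong field of short duration changes the propagator by at most that duration, since $\|H\|\le1$. Fields of polynomial strength are therefore sufficient.

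## 4. Two qubit echoes

We now verify the assumptions for the ensembles of section 2.2.

**Theorem 3.** *Let $\beta\in\{1,2\}$, $N\ge3$ and $0<\zeta<1$. In each of the three configurations there is a pulse sequence, depending only on $N,\lambda,\epsilon,\zeta,t$, that reverses $H$ over the time $t$ with error $\epsilon$, with probability at least $1-\zeta-Ce^{-cN}$ over the ensemble.*

*In (a) the pulses act on the coupled qubit, and in (b) on each qubit separately. In both cases the duration is $(2N-1)t+T_1$. The time $T_1$ and the number of pulses are independent of $t$ and bounded by a polynomial in $N,1/\lambda,1/\epsilon,1/\zeta$.*

*In (c) the pulses act on the first qubit only. The duration and the number of pulses are bounded by a polynomial in the same quantities and $t$.*

The proof rests on the following estimates, which are derived in Appendix C.

**Lemma 4.** *Let $D\ge3$ and $K=K_0+\kappa G_D$ with $0<\kappa\le1$. Let $K_0$ and $B$ be fixed Hermitian matrices, real if $\beta=1$, and suppose that the extreme eigenvalues of $B$ differ by at least $b>0$. Put $M=D^2(1+\|K_0\|)/\kappa^2$. Then for all $x>0$,*

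$$
\mathbb P\Big[\|K\|\le20,\ \min_n(E_{n+1}-E_n)<x\Big]\le CDM^2x^2, \tag{8}
$$

$$
\mathbb P\Big[\|K\|\le20,\ \min_{m\ne n}|\langle m|B|n\rangle|<bx^3\Big]\le CD^2Mx. \tag{9}
$$

Write $V_{1,\rm e}=\sum_a\sigma_a\otimes V_a$. The $V_a$ are independent, and in both ensembles $2V_0$ and $2V_x$ are copies of $G_N$.

The extreme eigenvalues of $G_D$ converge to $\pm2$ and satisfy Gaussian concentration [21]. Outside an event of probability $Ce^{-cN}$, all environment and coupling matrices therefore have norm at most 3, and the extreme eigenvalues of $V_x$ differ by at least 1. We discard this event. In (a) and (c) we then have $\|H\|\le11$, and we apply Theorem 2 to $H/11$ over the time $11t$. This change of units affects only the constants.

### 4.1. The spectator Hamiltonian

Here $D=N$. Up to multiples of the identity,

$$
B_0=H_{\rm e}+\lambda_1V_0,\qquad B_x=\lambda_1V_x.
$$

Condition on $V_{1,\rm e}$ and apply Lemma 4 with $\kappa=1$ and $b=\lambda$. The rescaled pair is regular, except with probability $\zeta/2$, if we choose

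$$
\delta=c\,\zeta N^{-3},\qquad \mu=c\,\lambda\zeta^3N^{-12}.
$$

It remains to bound the level spacings along (6). In the rescaled units, $\|H^{(u)}-H^{(u')}\|\le3|u-u'|$. The spacings at $u=1$ are at least $\delta/2$, so they are at least $\delta/5$ whenever $1-u\le\delta/20$.

Now fix $u$ with $1-u\ge\delta/20$. Before rescaling, the random part of $H^{(u)}$ is

$$
H_{\rm e}+\lambda_1V_0+(1-u)\lambda_1\sum_{a\ne0}\sigma_a\otimes V_a.
$$

Comparing covariances shows that this has the law of $\kappa G_{2N}+\kappa'\,1\otimes G_N$, with independent terms, where

$$
\kappa=(1-u)\lambda_1,\qquad \kappa'^2=1+\tfrac14(\lambda_1^2-\kappa^2).
$$

Apply (8) conditionally on the second term, and then average. Since $\mathbb E\|G_N\|^2\le C$, the probability that $\|H\|\le 11$ and $H^{(u)}$ has a spacing below $7\delta'$ is at most $CN^5(\lambda\delta)^{-4}\delta'^2$.

A spacing below $\delta'$ at some $u\le1-\delta/20$ forces a spacing below $7\delta'$ at the preceding point of a grid of mesh $\delta'$. The grid has at most $2/\delta'$ points. The total probability is thus at most $CN^5(\lambda\delta)^{-4}\delta'$, which is at most $\zeta/2$ for

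$$
\delta'=c\,\zeta(\lambda\delta)^4N^{-5}.
$$

Theorem 2(ii) now proves case (a).

If the spectator can be controlled and a coupling $g\,\sigma_x\otimes\sigma_x$ between the qubits can be switched on, fast pulses are unnecessary. Use the spectator as the probe in Theorem 1, with $K=H$, $D=2N$ and $B=\sigma_x\otimes1$. Lemma 4, applied conditionally on $H_{\rm e}$ with $\kappa=\lambda_1$ and $b=2$, gives inverse polynomial $\delta$ and $\mu$. The echo then uses bounded fields, and its duration is again $(2N-1)t$ plus a polynomial overhead.

### 4.2. The separate environment Hamiltonian

The propagator is the tensor product of two propagators of type (a). Apply the sequence for the parameters $\epsilon/2$ and $\zeta/2$ to both qubits simultaneously. Errors and failure probabilities add, which proves case (b). The two qubits need not interact or communicate.

### 4.3. The joint environment configuration

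We count the second qubit as part of the environment, so that $D=2N$. Up to multiples of the identity,

$$
B_0=H_2+H_{\rm e}+\lambda_1V_0+\lambda_2V_{2,\rm e},\qquad B_x=\lambda_1\,1\otimes V_x.
$$

Condition on everything except $V_{2,\rm e}$ and apply Lemma 4 with $\kappa=\lambda_2$ and $b=\lambda$. The rescaled pair is regular, except with probability $\zeta$, for

$$
\delta=c\,\zeta\lambda^2N^{-3},\qquad\mu=c\,\zeta^3\lambda^7N^{-12}.
$$

Theorem 2(i) proves case (c) and completes the proof of Theorem 3. ∎

In this configuration the second qubit regains its state although no pulse is ever applied to it.

## 5. A relation between echo time and Heisenberg time

For the lower bounds we allow much more control. A *general protocol* acts on $\mathbb C^d\otimes\mathbb C^D$, with $d$ arbitrary. It consists of evolution under $1\otimes K+A(s)$, interrupted by instantaneous unitaries. The piecewise continuous Hermitian matrix $A(s)$ and the unitaries may act on the whole space, but they must not depend on $K$. Reversal is understood in the sense of (3), on the whole space.

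The first bound is a version for approximate protocols of the bound in [13].

**Theorem 4.** *Let $|n\rangle$ be an eigenvector of $K$ and let $K_x=K+x|n\rangle\langle n|$. Suppose that one general protocol of duration $T$ reverses $1\otimes K_x$ over the time $t$ with error $\epsilon$ for all $0\le x\le1/t$. Then*

$$
T\ge(1-C\epsilon)(D-1)\,t.
$$

*Proof.* We may assume that $\epsilon$ is small. Let $P=1\otimes|n\rangle\langle n|$. Let $U_s(x)$ be the propagator up to time $s$ when $K$ is replaced by $K_x$, and put $Y(x)=U_T(0)^\dagger U_T(x)$. Duhamel's formula gives

$$
Y'(x)=-iY(x)Q(x),\qquad Q(x)=\int_0^TU_s(x)^\dagger PU_s(x)\,ds\ge0,\qquad\operatorname{tr}Q(x)=dT.
$$

An analytic family of unitary matrices has analytic eigenvalues and eigenvectors [22]. Write the eigenvalues of $Y(x)$ as $e^{-i\theta_j(x)}$, with $\theta_j(0)=0$. The derivatives $\theta_j'$ are the diagonal elements of $Q$ in an eigenbasis of $Y$. Hence

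$$
\theta_j(x)\ge0,\qquad\sum_j\theta_j(1/t)=dT/t.
$$

By assumption, $Y(x)$ is within $2\epsilon$ of $e^{i\phi(x)}e^{ixtP}$ for some real $\phi(x)$. Its spectrum thus lies in an arc of length $1+C\epsilon<\pi$. By continuity, $|\theta_j(x)-\theta_l(x)|<\pi$ for all $j,l$ and all $x\le1/t$.

At $x=1/t$ there are $d(D-1)$ eigenvalues within $2\epsilon$ of $e^{i\phi}$, and $d$ eigenvalues within $2\epsilon$ of $e^{i(\phi+1)}$. Each $\theta_j$ of the first group therefore exceeds each $\theta_l$ of the second by at least $1-C\epsilon$. As all $\theta_l$ are nonnegative, $dT/t\ge d(D-1)(1-C\epsilon)$. ∎

For large $t$, the matrices $K_x$ lie in any given neighbourhood of $K$. Among protocols that work on a fixed open set of Hamiltonians, the coefficient $D-1$ in Theorem 1 is therefore optimal up to the factor $1-C\epsilon$. Taking $K=H$ and $d=1$ gives the same conclusion for the coefficient $2D-1$ in Theorem 2(ii).

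The second bound applies to short times as well, and to protocols that only have to work for most members of the ensemble.

**Theorem 5.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $H=1\otimes H_{\rm e}+A_0$, where $H_{\rm e}=G_N$ and $A_0$ is a fixed Hermitian matrix with $\|A_0\|\le11$. Let $t\ge1$. Suppose that a general protocol with $K=H_{\rm e}$ and duration $T$ reverses $H$ over the time $t$ with error $\epsilon_0$, with probability at least $1-\epsilon_0$. Then*

$$
t+T\ge\epsilon_0N=\tfrac12\epsilon_0\tau_{\rm H}.
$$

The protocol may depend on $A_0$, so it may use full knowledge of the couplings.

*Proof.* Let $v$ be a uniformly distributed unit vector of the environment, real if $\beta=1$ and independent of $H_{\rm e}$. Put $P=1\otimes|v\rangle\langle v|$. Let $Z(z)$ be the propagator of the free evolution followed by the protocol, with $H_{\rm e}$ replaced by $H_{\rm e}+z|v\rangle\langle v|$. It is an entire function of $z$, and it is a contraction for $\operatorname{Im}z\le0$.

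*The protocol still works for many real $z$.* For $|x|\le1/2$, let $\mathcal L_x$ be the density of the law of $H_{\rm e}+x|v\rangle\langle v|$ with respect to that of $H_{\rm e}$. We use the second moment calculation familiar from spiked matrix models [23].

Let $v'$ be an independent copy of $v$. The $j$th moment of $|\langle v|v'\rangle|^2$ is $(\beta/2)_j/(\beta N/2)_j$, where $(a)_j$ is the rising factorial. Gaussian integration gives

$$
\mathbb E\mathcal L_x^2=\mathbb E\exp\Big(\tfrac{\beta N}{2}x^2|\langle v|v'\rangle|^2\Big)\le\sum_{j\ge0}\frac{(\beta/2)_j}{j!}x^{2j}=(1-x^2)^{-\beta/2}\le\tfrac43.
$$

By Cauchy–Schwarz, the protocol fails at $z=x$ with probability at most $2\sqrt{\epsilon_0}$. By Fubini's theorem and Markov's inequality, the probability that it fails on more than half of $[-\frac12,\frac12]$ is at most $4\sqrt{\epsilon_0}$. Also $\mathbb E\|H_{\rm e}v\|^2\le2$, so $\|H_{\rm e}v\|\le2$ with probability at least $1/2$.

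For small $\epsilon_0$ we can therefore fix $H_{\rm e}$, $v$ and a set $J\subset[-\frac12,\frac12]$ of measure at least $1/2$ such that

$$
\|H_{\rm e}v\|\le2,\qquad\|Z(x)-e^{i\varphi(x)}\|\le\epsilon_0\quad(x\in J).
$$

*The phase hardly depends on $x$.* Suppose that $t+T<\epsilon_0N$. By Duhamel's formula, the derivative of $\operatorname{tr}Z(x)/(dN)$ has modulus at most $(t+T)/N<\epsilon_0$ for real $x$. Fix $x_0\in J$. For $x\in J$ we obtain $|e^{i\varphi(x)}-e^{i\varphi(x_0)}|\le3\epsilon_0$, and thus $\|Z(x)-e^{i\varphi(x_0)}\|\le4\epsilon_0$.

Let $\psi$ be a unit vector in the range of $P$, and put

$$
f(z)=\tfrac12\big(\langle\psi|Z(z)|\psi\rangle-e^{i\varphi(x_0)}\big).
$$

Then $|f|\le1$ in the closed lower half-plane and $|f|\le2\epsilon_0$ on $J$. The harmonic measure of $J$ seen from $-i$ is $\int_J\frac{dx}{\pi(1+x^2)}\ge\frac18$. Since $\log|f|$ is subharmonic and bounded above, $|f(-i)|\le(2\epsilon_0)^{1/8}$. Therefore

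$$
\|Z(-i)\psi\|\ge1-2(2\epsilon_0)^{1/8}. \tag{10}
$$

*At $z=-i$ the state is partly absorbed.* During the free evolution the state is $\psi(s)=e^{-i(H-iP)s}\psi$. It satisfies $\|\psi(s)-\psi\|\le s\|(H-iP)\psi\|\le14s$. For $s\le1/14$ this gives

$$
\frac{d}{ds}\|\psi(s)\|^2=-2\|P\psi(s)\|^2\le-2(1-14s)^2.
$$

The squared norm thus drops by at least $1/21$, and it never increases afterwards. This contradicts (10) if $\epsilon_0$ is small enough. ∎

## 6. Conclusions and outlook

Under the regularity assumption (2), pulses on one qubit reverse the dynamics of an unknown finite environment. In the random matrix models of [4] they restore purity and concurrence with high probability, in both the perturbative and the golden rule regime. Take $t\ge1$ and $1/\lambda$ at most polynomial in $N$, and fix a small error and failure probability. For large $N$, the earliest complete echo available without knowledge of $H_{\rm e}$ then lies between a fixed fraction of $\tau_{\rm H}$ and a fixed power of it.

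The result also bears on gates. Suppose that a Hamiltonian $h'$ of the qubits, with $\|h'\|\le1$, can be switched on. Switching it on for a short time $\Delta$ and then reversing $H$ over the time $\Delta$ gives $e^{-ih'\Delta}$, up to a phase and an error $C\Delta^2+\epsilon$. Repeating this step produces the gates generated by $h'$ with any accuracy, and leaves the environment in its initial state.

These are results of principle. The exponents in our bounds are large, and the sweeps must be reproduced precisely each time they occur. Any "far" environment must be negligible for the whole duration.

Three questions remain open. We do not know the optimal power of $\tau_{\rm H}$. Theorem 5 concerns the return of the whole system, and it does not exclude a faster recovery of the qubits alone. Finally, we have not settled the exact, heralded form of the question raised in [14].

## Appendix A. The adiabatic sweep

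We prove Lemma 2. Put $g=\mu\delta/12$, so that $\gamma=g\mu$. The upward sweep follows three straight segments in the plane of the two parameters of $H_{\omega,g}$:

$$
(\delta/2,0)\to(\delta/2,g)\to(3,g)\to(3,0).
$$

The downward sweep follows the same path in the opposite direction.

**The gap.** We show that all level spacings along this path are at least $\gamma$. On the first and third segment they are at least $\delta/2-2g\ge\gamma$, by Weyl's inequality.

On the second segment, let $a_j$ and $\varepsilon_j$ be the ordered eigenvalues of $H_{\omega,0}$ and $H_{\omega,g}$. Then $|\varepsilon_j-a_j|\le g$. If $a_{j+1}-a_j\ge3g$, it follows that $\varepsilon_{j+1}-\varepsilon_j\ge g\ge\gamma$.

Suppose instead that $a_{j+1}-a_j<3g$. Since $3g<\delta/2\le\omega$, the two unperturbed states are $|0\rangle|n\rangle$ and $|1\rangle|m\rangle$ with $m\ne n$. Let $P$ project onto their span, and put $Q=1-P$.

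Among any three unperturbed levels, two have the same qubit state, so $a_{l+2}-a_l\ge\delta$ for all $l$. All other unperturbed levels are therefore at distance at least $\delta-4g\ge\delta/2$ from $\varepsilon_j$ and $\varepsilon_{j+1}$. For $l=j,j+1$ the normalized eigenvectors $\psi_l$ of $H_{\omega,g}$ satisfy

$$
(\varepsilon_l-H_{\omega,0})Q\psi_l=gQ(\sigma_x\otimes B)\psi_l,
$$

and hence $\|Q\psi_l\|\le2g/\delta$. Every unit vector $\psi$ in their span then obeys $\|Q\psi\|\le3g/\delta=\mu/4$.

In particular, $P$ maps this span bijectively onto the range of $P$. Choose $\psi$ so that $P\psi$ is proportional to $|0\rangle|n\rangle$; its norm is at least $3/4$. Let $\bar\varepsilon$ be the midpoint of $\varepsilon_j$ and $\varepsilon_{j+1}$. Taking the component along $|1\rangle|m\rangle$, we find

$$
\tfrac12(\varepsilon_{j+1}-\varepsilon_j)=\|(H_{\omega,g}-\bar\varepsilon)\psi\|\ge g\mu\|P\psi\|-g\|Q\psi\|\ge\tfrac12g\mu,
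$$

which is the required bound.

**The adiabatic error.** We use the following case of Theorem 3 of Jansen, Ruskai and Seiler [24]. Let a Hamiltonian change linearly from $H'$ to $H''$ in a time $\tau$, with propagator $U$. Suppose that a simple eigenvalue stays at distance at least $\gamma$ from the rest of the spectrum, and let $P'$ and $P''$ be its initial and final eigenprojections. Then

$$
\|UP'U^\dagger-P''\|\le\frac1\tau\Big(\frac{2\|H''-H'\|}{\gamma^2}+\frac{7\|H''-H'\|^2}{\gamma^3}\Big).
$$

For $\|H''-H'\|\le3$ and $\gamma\le1$, the right side is at most $69/(\tau\gamma^3)$. Over at most three such segments the errors add up to at most $207/(\tau\gamma^3)$.

If two rank one projections are within $a$ of each other, the corresponding unit vectors are within $\sqrt2\,a$ for a suitable choice of phase. Apply this to all $2D$ eigenvectors, and bound the operator norm by the Hilbert–Schmidt norm. The propagator is then within $414\sqrt D/(\tau\gamma^3)$ of a unitary that sends each initial eigenvector to a multiple of the final eigenvector with the same position. For the two sweeps, these unitaries are monomial with permutations $S$ and $S^{-1}$. ∎

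## Appendix B. A small group of shuffles

We prove Lemma 3. From the definitions, $R$ sends $Db+n$ to $D(1-b)+n$. Thus $R(p)=p+D \bmod 2D$.

Next, for $0\le j\le k$, the permutation $F_j$ flips the binary digit of weight $2^j$. This is clear for $F_0=X$. Suppose that it holds for some $j<k$. Since $2^{j+1}$ divides $D$, we have $F_j(Db+n)=Db+n'$, where $n'<D$ is $n$ with that digit flipped. Hence $F_{j+1}=SF_jS^{-1}$ sends $2n+b$ to $2n'+b$, which flips the digit of weight $2^{j+1}$.

Write $p=2^kq+r$ with $0\le r<2^k$ and $0\le q<2m$. The permutations $F_0,\dots,F_{k-1}$ act only on $r$. They generate a group of order $2^k$ which is transitive on its values.

The involutions $F_k$ and $R$ act only on $q$. The first flips its last binary digit, and the second adds $m$ modulo $2m$. Both change the parity of $q$, because $m$ is odd. Modulo $2m$, their product $RF_k$ adds $m+1$ to even $q$ and subtracts $m+1$ from odd $q$.

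Since $\gcd(m+1,2m)=2$, this product is an $m$-cycle on the even residues and an $m$-cycle on the odd ones. The two involutions therefore generate a dihedral group of order $2m$, which is transitive on the values of $q$. The group $\Gamma$ is the direct product of the two groups, so it has order $2D$ and is transitive on $\Omega$. ∎

## Appendix C. Level spacings and matrix elements

We prove Lemma 4. Write $K=W\Lambda W^\dagger$, where $\Lambda=\operatorname{diag}(E_0,\dots,E_{D-1})$ and the columns of $W$ carry independent uniform signs or phases. With respect to Lebesgue and Haar measure, the joint density of $(\Lambda,W)$ is proportional to [21]

$$
\prod_{j<l}(E_l-E_j)^\beta\,e^{-\Phi},\qquad\Phi=\frac{\beta D}{4\kappa^2}\operatorname{tr}(W\Lambda W^\dagger-K_0)^2.
$$

For $\|\Lambda\|\le21$, the function $\Phi$ is $CM$-Lipschitz in $\Lambda$ and in $W$, in the operator norm. Note that $M\ge D^2\ge9$.

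**Spacings.** Condition on $W$, on $E_0$, and on all spacings except $y=E_{n+1}-E_n$. Let $f$ be the conditional density of $y$.

Suppose that $\|\Lambda\|\le20$ at the value $y$, and increase $y$ by $s\le1/M$. Then $\Phi$ changes by at most $C$. No factor of the product decreases, and one factor grows by at least $(y+s)/y$. Hence $f(y+s)\ge c\,(s/y)f(y)$.

Integrating over $0\le s\le1/M$ gives $f(y)\le CM^2y$. We integrate this over $y<x$ and sum over $n$ to obtain (8).

**Overlaps.** Condition on $\Lambda$, with $\|\Lambda\|\le20$. In dimension at least two, any unit vectors $w,w'$ are related by an orthogonal or unitary matrix $O$ with $Ow=w'$ and $\|O-1\|=\|w-w'\|$. Left multiplication of $W$ by $O$ preserves Haar measure and changes $\Phi$ by at most $CM\|w-w'\|$. So the eigenvector $|n\rangle$ has a density on the unit sphere whose logarithm is $CM$-Lipschitz.

The same argument applies, conditionally on $|n\rangle$, to any other eigenvector $|m\rangle$ on the unit sphere of the orthogonal complement of $|n\rangle$.

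Let $w$ be either of these random vectors, and let $v$ be a fixed point of its sphere. Write $\operatorname{Re}\langle v|w\rangle=\sin\vartheta$. On each meridian, the conditional density of $\vartheta$ is proportional to $\cos^j\vartheta$, with $0\le j\le2D$, times a function with $CM$-Lipschitz logarithm. On $|\vartheta|\le1/M$ this density varies by a bounded factor, so it is at most $CM$ there. Consequently

$$
\mathbb P\big[|\langle v|w\rangle|<x\big]\le CMx. \tag{11}
$$

For $x\ge1/(2M)$ this bound is trivial.

**Matrix elements.** Let $v_\pm$ be unit eigenvectors of $B$ for its extreme eigenvalues, and put

$$
\xi=B|n\rangle-\langle n|B|n\rangle\,|n\rangle.
$$

This vector is orthogonal to $|n\rangle$. Its squared norm is the variance of $B$ in the state $|n\rangle$, so

$$
\|\xi\|\ge b\,|\langle v_+|n\rangle|\,|\langle v_-|n\rangle|.
$$

By (11), $\|\xi\|\ge bx^2$ except with probability $CMx$.

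Now condition on $|n\rangle$ and apply (11) to $w=|m\rangle$ and $v=\xi/\|\xi\|$. Except with a further probability $CMx$,

$$
|\langle m|B|n\rangle|=|\langle m|\xi\rangle|\ge bx^3.
$$

A sum over all pairs $m\ne n$ gives (9). ∎
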